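# Averaged Linear Programs with Nearly Singular Constraints: the Role of Under-Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper considers bounds that average, over covariates, the value of a linear program whose $k\times p$ constraint matrix is a regression function. If the matrix loses rank at some covariate values, the shadow prices are unbounded and the oracle variance of Semenova (2023) may not exist. I show that its existence is decided by the degree of under-identification $r=p-k$. When the matrix and the structural coefficients have a joint density, the shadow price exceeds $t$ with probability of exact order $t^{-(r+1)}\log^r t$. For $r\ge2$, the oracle property holds at the usual $o(N^{-1/4})$ first-stage rate. For $r=0$, every estimator is first-order sensitive to the first stage. For $r=1$, the optimal rate is $\log N/\sqrt N$. In that case a trimmed estimator attains the sharp constant, and its asymptotic standard deviation is at most half that of the oracle average.

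## 1 Introduction

Many bounds in econometrics are values of linear programs (LP). With covariates, one can solve the program at each covariate value and average the results. Semenova (2023, Sections 2.2 and 4.1) proposes to do so when both sides of the constraint $A(x)\beta=b_0(x)$ are regression functions. Her estimator averages the Lagrangian at an estimated saddle point. It is shown to behave like an oracle that knows the saddle point, under a uniform bound on the conditional second moments of the Lagrangian.

That bound restricts the Lagrange multipliers, or shadow prices. It is harmless when $A$ is known, because the multipliers can then be taken from a finite set. When $A(x)$ is the first stage of an instrumental variables model, it excludes covariate values at which the instruments are weak. Such values become harder to exclude as covariates are added. This paper asks when the oracle variance is finite, and what can be estimated when it is not.

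A single constraint shows the mechanism. Suppose $\sum_{j=1}^p a_j(x)\beta_{0j}(x)=b_0(x)$, with $a_j(x)>0$ and $\beta_{0j}(x)\in[0,1]$. The upper bound on $\beta_{01}(x)$ and its shadow price are

$$\min\{1,\,b_0(x)/a_1(x)\},\qquad \nu_0(x)=\frac{1\{b_0(x)<a_1(x)\}}{a_1(x)}. \tag{1.1}$$

For $p=1$, the price exceeds $t$ whenever $a_1(X)<1/t$, which has probability of order $1/t$. For $p>1$, a large price also requires $a_j(X)\beta_{0j}(X)<1/t$ for every $j\ge2$. Each of these events has probability of order $(\log t)/t$. Thus, every additional unknown gives the shadow price one more finite moment.

My first result proves this for any number $k$ of constraints and any polytope of prior restrictions, with an exact tail constant. The other results give the statistical consequences. They are summarized below, where $r=p-k$ and $\rho_N$ is the first-stage rate.

| $r$ | Oracle variance | Estimation error |
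|---|---|---|
| $0$ | infinite | of order at least $\rho_N$ for every estimator |
| $1$ | infinite | $\log N/\sqrt N$, and the oracle average is inefficient |
| $\ge2$ | finite | $1/\sqrt N$, and the oracle property holds |

For every $r\ge1$, the same procedure is valid: set large estimated shadow prices to zero and report the ordinary Wald interval.

**Bounds from linear programs.** Semenova (2023) is the closest work. Ben-Michael (2025) and Khandamiryan and Semenova (2026) average conditional programs with a known matrix, and Ji et al. (2023) use weak duality to obtain one-sided validity. For a single program with an estimated matrix, Voronin (2025) uses the same Lagrangian moment. He shows that uniformly consistent estimation is impossible in general and restores it by bounding singular values from below. Cho and Russell (2024) regularize a single program by random perturbation, and Budanova and Mbakop (2026) obtain valid intervals for one without constraint qualifications. To my knowledge, the tail of the shadow price across covariate values, and its effect on the averaged bound, have not been studied for $r\ge1$.

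**Irregular identification and existence of moments.** Khan and Tamer (2010) show that unbounded weights can preclude root-$N$ estimation. Graham and Powell (2012) average the solutions of square systems whose determinant has positive density at zero, and trim the nearly singular ones. The $1/t$ tail for $r=0$ is their phenomenon. Kinal (1980) shows that two-stage least squares has as many moments as there are over-identifying restrictions. Theorem 3.1 is a counterpart for under-identification. The lower bounds treat the first stage as a black box, as in Balakrishnan et al. (2023).

**Random programs and convex geometry.** I use the distance to infeasibility of Renegar (1995). For unstructured random systems, the related condition number has tail exponent one (Cheung et al. (2005)). Here the exponent is $r+1$, because a correctly specified model supplies a feasible point. Bounding such probabilities by volumes of tubes around algebraic sets is an established technique (Wongkew (1993); Bürgisser et al. (2008)). The appearance of flags of a polytope in logarithmic volume asymptotics is due to Schütt (1991) and Faifman et al. (2023). Lemma A.1 adapts the latter's calculation to cones.

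Section 2 gives the model, examples and the estimator. Section 3 states the main results. Section 4 relaxes the density assumption in two directions. Proofs are in Appendix A.

## 2 Set-Up

The data are $N$ independent copies of $W=(X,\mathbf A,\mathbf S)\sim P$, where $\mathbf A\in\mathbb R^{k\times p}$, $\mathbf S\in\mathbb R^k$ and $1\le k\le p$. Regard $\mathbf Z=(\mathbf A,\mathbf S)$ as a vector in $\mathbb R^n$, $n=k(p+1)$, with the Euclidean norm. I assume that $\mathbf Z$ is bounded and normalize $\|\mathbf Z\|\le1$. Let

$$z_0(x)=(A(x),b_0(x))=\mathbb E[\mathbf Z\mid X=x],\qquad \Sigma(x)=\operatorname{Var}(\mathbf Z\mid X=x).$$

Fix $q\ne0$ and a bounded polytope $\mathcal B\subset\mathbb R^p$ with nonempty interior. Equality constraints with known coefficients are eliminated beforehand. For a feasible program $z=(A,b)$, define

$$\phi(z)=\max\{q'\beta: A\beta=b,\ \beta\in\mathcal B\}=\min_{\nu\in\mathbb R^k}\max_{\beta\in\mathcal B}\{q'\beta+\nu'(b-A\beta)\}. \tag{2.1}$$

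The target parameter is $\psi_0=\mathbb E\,\phi(z_0(X))$. The degree of under-identification is $r=p-k$.

**Notation and Definitions.** A pair $(\beta,\nu)$ is a *saddle point* of $z$ if $A\beta=b$ and $\beta$ maximizes $(q-A'\nu)'y$ over $y\in\mathcal B$. Let $\eta_0(x)=(\beta^*(x),\nu_0(x))$ be a saddle point of $z_0(x)$. The moment function and the oracle variance are

$$g(W,\eta)=q'\beta(X)+\nu(X)'(\mathbf S-\mathbf A\beta(X)),\qquad V_\psi=\mathbb E(g(W,\eta_0)-\psi_0)^2. \tag{2.2}$$

The *oracle average* is $\widehat\psi_{\rm or}=N^{-1}\sum_i g(W_i,\eta_0)$. I write $a_t\sim b_t$ if $a_t/b_t\to1$.

### 2.1 Motivating Examples

**Example 2.1. Fewer instruments than treatments.** Let
$$Y=\alpha(X)+D'\beta_0(X)+\varepsilon,\qquad \mathbb E[\varepsilon\mid I,X]=0,$$
with treatments $D\in\mathbb R^p$ and randomized instruments $I\in\mathbb R^k$. Put $\tilde I=I-\mathbb E[I\mid X]$, $\mathbf A=\tilde ID'$ and $\mathbf S=\tilde IY$. Then $b_0(x)=A(x)\beta_0(x)$. If $\mathcal B$ collects sign and magnitude restrictions, $\psi_0$ is the largest value of $\mathbb E\,q'\beta_0(X)$ compatible with them and with these equations. One offer that moves people between three alternatives, as in the Head Start experiment (Kline and Walters (2016)), gives $k=1$ and $r=1$.

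**Example 2.2. Monotone dose response.** In Example 2.1, let the treatment have levels $0,\dots,p$, and let $D_j$ indicate a level of at least $j$. Then $\beta_0(x)$ lists the increments of the response. An increasing response with range at most one gives $\mathcal B=\{\beta\ge0:\sum_j\beta_j\le1\}$. This is a conditional version of the model of Freyberger and Horowitz (2015). With a binary instrument, two levels give $r=0$, three give $r=1$, and four or more give $r\ge2$.

### 2.2 The Estimator

**Definition 1 (Cross-fitted saddle points).** Split the sample into a fixed number of equal folds. For each fold, estimate $z_0$ by $\widehat z$ using the other folds. If $\widehat z(x)$ is feasible, take any measurably chosen saddle point $(\widehat\beta(x),\widehat\nu(x))$, and reset $\widehat\nu(x)$ to zero if its norm exceeds $M_N$. If it is infeasible, take a fixed $\widehat\beta(x)\in\mathcal B$ and $\widehat\nu(x)=0$.

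**Definition 2 (Trimmed estimator).** With $\widehat\eta=(\widehat\beta,\widehat\nu)$, let

$$\widehat\psi=\frac1N\sum_{i=1}^N g(W_i,\widehat\eta),\qquad \widehat V=\frac1N\sum_{i=1}^N\big(g(W_i,\widehat\eta)-\widehat\psi\big)^2. \tag{2.3}$$

A trimmed observation stays in the average and contributes its fitted value $q'\widehat\beta(X_i)$.

## 3 Main Result

### 3.1 Assumptions

**ASSUMPTION 3.1 (Dispersion).** *There is a random vector $\beta_0\in\mathcal B$ such that $b_0(X)=A(X)\beta_0$ a.s. and $(A(X),\beta_0)$ has a density $f\le\bar f$ on $\mathbb R^{k\times p}\times\mathcal B$.*

In the examples, $\beta_0=\beta_0(X)$. The assumption is of the bounded-density type commonly used to justify margin conditions. It puts no lower bound on the singular values of $A(x)$. It does call for rich covariates and slack restrictions, and Section 4 relaxes both. Matrices with structural zeros are not covered.

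**ASSUMPTION 3.2 (First-stage rate).** *With probability approaching one, $\sup_x\|\widehat z(x)-z_0(x)\|\le\rho_N$ in every fold, where $N^{-1/2}\le\rho_N\to0$.*

This is the worst-case rate used in Semenova (2023). The next assumption is needed only for exact constants and lower bounds. It says that weak identification occurs and that the data are noisy.

**ASSUMPTION 3.3 (Loss of rank).** *(1) The density $f$ is continuous on $\mathbb R^{k\times p}\times\mathcal B$, and $f(A^*,\cdot)>0$ on $\mathcal B$ for some $A^*$ of rank less than $k$. (2) For some $c>0$, $\Sigma(X)\succeq cI$ a.s., and $\mathbb E[\Sigma(X)\mid z_0(X)=z]$ has a bounded continuous version $\bar\Sigma(z)\succeq cI$.*

### 3.2 Moments of the shadow price

The tail constant is an integral over rank-deficient matrices. These can be written as $O_vG$, where $v$ is a unit vector in $\mathbb R^k$, the columns of $O_v$ are a measurably chosen orthonormal basis of $v^\perp$, and $G\in\mathbb R^{(k-1)\times p}$. For $k=1$, $v=\pm1$ and $O_vG=0$.

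Let $F$ range over the $k$-dimensional faces of $\mathcal B$ on which $q'\beta$ is not constant. Let the columns of $T_F$ be an orthonormal basis of the directions along $F$, and put

$$H=\begin{pmatrix}q'\\G\end{pmatrix}T_F,\qquad u=T_FH^{-1}(1,0,\dots,0)'.$$

Thus $q'u=1$ and $Gu=0$. Let $\operatorname{fl}(F)$ be the number of chains of faces $F=F_k\subset F_{k+1}\subset\dots\subset F_p=\mathcal B$ with $\dim F_j=j$. For a function $h(A,y,v)$, define

$$\kappa(h)=\sum_F\frac{\operatorname{fl}(F)}{(r!)^2}\iint|\det H|\int_F\int_{[0,\infty)}1\{y+\xi u\in F\}\,h(O_vG,y+\xi u,v)\,f(O_vG,y)\;d(\xi^r)\,dy\,dG\,dv. \tag{3.1}$$

Here $dv$ is surface measure, and $d(\xi^0)$ is the unit mass at zero.

**Theorem 3.1 (Tail of the shadow price).** *Under Assumption 3.1, $\nu_0(X)$ is a.s. unique and $\Pr(\|\nu_0(X)\|>t)=O(t^{-(r+1)}\log^rt)$. If Assumption 3.3 also holds, then $0<\kappa(1)<\infty$ and*

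$$\Pr(\|\nu_0(X)\|>t)\sim\frac{\kappa(1)}{r+1}\cdot\frac{\log^rt}{t^{r+1}}. \tag{3.2}$$

*In that case, for $s>0$, $\mathbb E\|\nu_0(X)\|^s<\infty$ if and only if $s<r+1$. Moreover, $V_\psi<\infty$ if and only if $r\ge2$.*

Both exponents in (3.2) depend only on $r$. The objective and the shape of $\mathcal B$ enter only through the constant.

### 3.3 Inference in under-identified programs

**Theorem 3.2 (Asymptotic theory).** *Suppose Assumptions 3.1–3.2 hold and $\operatorname{Var}\phi(z_0(X))>0$.*

*(a) Let $r\ge2$, $\rho_N=o(N^{-1/4})$ and $M_N=N^{1/4}$. Then $V_\psi<\infty$ and*
$$\sqrt N(\widehat\psi-\widehat\psi_{\rm or})=o_P(1). \tag{3.3}$$
*If $r\ge4$, this also holds without trimming.*

*(b) Let $r=1$ and*
$$\sqrt N\rho_N\log^pN=o(M_N),\qquad M_N\rho_N\log^pN=o(1). \tag{3.4}$$
*Then (3.3) holds with the oracle's shadow price also trimmed at $M_N$.*

*In both cases, $\sqrt N(\widehat\psi-\psi_0)/\widehat V^{1/2}\Rightarrow N(0,1)$.*

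The choice $M_N=N^{1/4}$ obeys (3.4) when $\rho_N=o(N^{-1/4}\log^{-p}N)$. Hence one interval serves for all $r\ge1$.

To discuss optimality, let $\mathcal N(\rho)$ be the set of laws $Q$ with the following properties:

- $X$ has the same distribution under $Q$ and $P$;
- $|dQ/dP-1|\le\rho$;
- the program $z_Q(X)=\mathbb E_Q[\mathbf Z\mid X]$ is feasible a.s.

Write $\psi(Q)=\mathbb E\,\phi(z_Q(X))$. Since $\|z_Q-z_0\|\le\rho$, the function $z_0$ is a first stage of accuracy $\rho$ throughout $\mathcal N(\rho)$. The estimators in the lower bounds may use $z_0$, and indeed $P$.

**Theorem 3.3 (One missing instrument).** *Let $r=1$ and let Assumptions 3.1 and 3.3 hold. Put $h_\Sigma(A,y,v)=d'\bar\Sigma(A,Ay)d$ with $d=(-vy',v)\in\mathbb R^n$, and $\sigma^2=\kappa(h_\Sigma)/2\in(0,\infty)$.*

*(a) The oracle average obeys*
$$\frac{\sqrt N}{\log N}(\widehat\psi_{\rm or}-\psi_0)\Rightarrow N(0,\sigma^2/4).$$

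*Now let $\rho_N=N^{-\gamma+o(1)}\le N^{-1/4}\log^{-(p+1)}N$ with $1/4\le\gamma<1/2$, and put*
$$\tau_N=\Big(\frac12-\gamma\Big)\frac{\sigma\log N}{\sqrt N}.$$

*(b) Take $M_N=\sqrt N\rho_N\log^{p+1}N$. Then $(\widehat\psi-\psi(Q_N))/\tau_N\Rightarrow N(0,1)$ under every sequence $Q_N\in\mathcal N(\rho_N)$ for which Assumption 3.2 holds with $z_{Q_N}$ in place of $z_0$.*

*(c) For every sequence of estimators $\widetilde\psi$ and every $a>0$,*
$$\liminf_{N\to\infty}\sup_{Q\in\mathcal N(\rho_N)}\Pr\nolimits_Q\big(|\widetilde\psi-\psi(Q)|>a\tau_N\big)\ge2\Phi(-a).$$

Parts (b) and (c) show that the trimmed estimator is locally asymptotically minimax, including the constant. Its asymptotic standard deviation is $1-2\gamma\le1/2$ times that of the oracle average. The oracle average uses shadow prices as large as $\sqrt N$, while the fitted value can replace those above $N^{1/2-\gamma+o(1)}$ with negligible bias. In particular, the first-stage rate enters the efficiency bound.

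### 3.4 Just-identified programs

**Theorem 3.4 (First-order sensitivity).** *Let $r=0$ and let Assumptions 3.1 and 3.3 hold. There are $c,\bar\rho>0$ such that, for every $N$, every $0<\rho\le\bar\rho$ and every estimator $\widetilde\psi$,*

$$\sup_{Q\in\mathcal N(\rho)}\Pr\nolimits_Q\big(|\widetilde\psi-\psi(Q)|\ge c\rho\big)\ge1/2.$$

*The supremum may be restricted to laws obeying Assumption 3.1 with constant $4\bar f$. Under Assumption 3.2, the uncorrected average $N^{-1}\sum_iq'\widehat\beta(X_i)$ has error $O_P(\rho_N\log^{p+1}N)$.*

For $r=0$, debiasing can therefore improve the worst-case error by a logarithmic factor at most.

## 4 Extensions

### 4.1 Arbitrary covariates

Assumption 3.1 fails if $X$ is discrete, or if $z_0$ is smooth and $X$ has few coordinates. The oracle property still holds for almost every model, in the following sense.

Let $X$ have any distribution. Let $A_1(x)$ be bounded and measurable, let $\beta_1(x)\in\mathcal B$ be measurable, and fix $\epsilon\in(0,1)$. For a matrix $U$ with $\|U\|\le1$ and $y\in\mathcal B$, put

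$$A(x)=A_1(x)+\epsilon U,\qquad b_0(x)=A(x)\{(1-\epsilon)\beta_1(x)+\epsilon y\}. \tag{4.1}$$

**Corollary 4.1.** *Let $r\ge2$. For Lebesgue almost every $(U,y)$, the following holds. If $\mathbf Z$ is bounded with regression function (4.1), Assumption 3.2 holds with $\rho_N=o(N^{-1/4}/\log N)$, and $M_N=N^{1/4}$, then $V_\psi<\infty$ and (3.3) holds.*

The pair $(U,y)$ indexes populations. The estimator involves no perturbation.

### 4.2 Binding restrictions

Some structural coefficients may be exactly zero or exactly equal, without the researcher knowing which.

**Corollary 4.2.** *Suppose Assumption 3.1 holds with a bounded density on $\mathbb R^{k\times p}\times\mathcal B_0$, where $\mathcal B_0\subset\mathcal B$ is a polytope of dimension $p_0>k$ carrying its $p_0$-dimensional volume. Then Theorem 3.2 holds for the same target and estimator, with $r=p_0-k$.*

## A Appendix A. Proofs

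Constants $c,C$ may change between lines and do not depend on $N,t,s,\rho,M$. Put

$$\omega=\max_{\mathcal B}q'\beta-\min_{\mathcal B}q'\beta,\qquad L=\max_{\mathcal B}(1+\|\beta\|^2)^{1/2},\qquad \pi(s)=s^{r+1}\log^p(2+1/s).$$

**Lemma A.1 (Dual cones).** *Let $K\subset\mathbb R^r$, $r\ge1$, be a pointed polyhedral cone with nonempty interior, and let $K^*=\{\lambda:\lambda'w\ge0\ \forall w\in K\}$. Let $\operatorname{fl}(K)$ count its flags of faces $0=K_0\subset\dots\subset K_r=K$. For fixed $a>0$, put*
$$\Lambda_t=\{(\lambda,w)\in K^*\times K:\ \|\lambda\|\le at,\ \|w\|\le a,\ \lambda'w\le\omega\}.$$
*Let $\mu_t$ be the image of Lebesgue measure on $\Lambda_t$ under $(\lambda,w)\mapsto(\lambda/t,w,\lambda'w)$, divided by $\log^rt$. Then $\mu_t$ has bounded mass for $t\ge3$, and it converges weakly to*
$$\delta_0\otimes\delta_0\otimes\frac{\operatorname{fl}(K)}{(r!)^2}\,1\{0\le\xi\le\omega\}\,d(\xi^r).$$

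*Proof.* **Step 1.** Choose a vector in the relative interior of each nonzero face of $K$ and of $K^*$. The vectors along each flag span a simplicial cone, and these cones triangulate $K$ and $K^*$.

Take two flags $(K_i)$ and $(\tilde K_i)$ of $K$. Let $e_i$ be the vector chosen for $K_i$, and let $d_j$ be the vector chosen for $K^*\cap\tilde K_{j-1}^\perp$, where $1\le i,j\le r$. Then $m_{ij}=e_i'd_j\ge0$, with equality exactly when $K_i\subset\tilde K_{j-1}$. In particular, $m_{ij}>0$ for $i\ge j$. On this pair of cones write $w=\sum w_ie_i$ and $\lambda=\sum\lambda_jd_j$. Within $\Lambda_t$,
$$0\le w_i\le C,\qquad 0\le\lambda_i\le Ct,\qquad w_i\lambda_i\le C.$$
Each pair $(w_i,\lambda_i)$ thus lies in a set of area $O(\log t)$.

**Step 2.** If the flags differ, say $K_i\ne\tilde K_i$, then also $m_{i,i+1}>0$. Hence $(w_i+w_{i+1})(\lambda_i+\lambda_{i+1})\le C$. These four coordinates lie in a set of volume at most
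$$C\int_0^Cs\min(t,1/s)^2\,ds=O(\log t).$$
Such a pair of cones contributes $O(\log^{r-1}t)$.

**Step 3.** If the flags agree, $(m_{ij})$ is triangular. Substitute $w_i=t^{-s_i}$ and $\xi_i=m_{ii}w_i\lambda_i$. Then $dw\,d\lambda=\log^rt\,\prod_i ds_i\,d\xi_i$, and
$$\frac{\lambda_i}t=\frac{\xi_it^{s_i-1}}{m_{ii}},\qquad \lambda'w=\sum_i\xi_i+\sum_{i>j}\frac{m_{ij}}{m_{jj}}\xi_jt^{s_j-s_i}.$$
The indicator of $\Lambda_t$ converges almost everywhere to that of
$$\Big\{0<s_1<\dots<s_r<1,\ \textstyle\sum_i\xi_i<\omega\Big\}.$$
On this set, $(\lambda/t,w,\lambda'w)\to(0,0,\sum_i\xi_i)$. For $t\ge3$, all the sets lie in $\{0<\xi_i\le\omega,\ -C\le s_i\le C+|\log\xi_i|\}$, which has finite volume. Dominated convergence therefore applies. The ordered $s_i$ have volume $1/r!$, and $\{\sum_i\xi_i\le\xi\}$ has volume $\xi^r/r!$. Summing over flags gives the claim. □

**Lemma A.2 (Law of the shadow price).** *Under Assumption 3.1, $\nu_0=\nu_0(X)$ is a.s. unique, and so is $\beta^*(X)$ when $\nu_0\ne0$. For bounded continuous $h\ge0$, the measure*
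$$\mathbb E\big[h(A(X),\beta^*(X),\nu_0/\|\nu_0\|);\ \|\nu_0\|\in dt\big]$$
*has a density $j_h$ on $(0,\infty)$, and $j_h(t)\le Ct^{-r-2}\log^rt$ for $t\ge3$. If $f$ is continuous, then*
$$j_h(t)=(\kappa(h)+o(1))\,t^{-r-2}\log^rt.$$

*Proof.* **Step 1 (The optimal face).** Define $T_F$ as before for faces of any dimension. For almost every $(A,\beta_0)$, every face $F$ obeys:

1. If $\dim F\ge k$, then $AT_F$ has rank $k$.
2. If $\dim F<k$, then $A\beta_0\notin AF$.
3. If $\dim F>k$ and $T_F'q\ne0$, then $T_F'q$ is not in the row space of $AT_F$.

Take a saddle point $(y,\nu)$ with $\nu\ne0$, and let $y$ lie in the relative interior of $F$. Then $\lambda=q-A'\nu$ belongs to the normal cone $N_F$, so
$$(AT_F)'\nu=T_F'q. \tag{A.1}$$
Property 2 gives $\dim F\ge k$. Property 1 then gives $T_F'q\ne0$, and property 3 gives $\dim F=k$.

Saddle points form a product set, so this applies to every optimizer. The optimizers form a convex set and hence lie in one such face, on which $A$ is injective. Thus $y$ is unique, and $\nu$ is unique by (A.1).

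Conversely, if $\nu$ solves (A.1), $q-A'\nu\in N_F$, and $Ay=A\beta_0$ for some $y\in F$, then $(y,\nu)$ is a saddle point. The event $\nu_0\ne0$ is therefore a.s. a disjoint union over the faces in (3.1).

**Step 2 (Change of variables).** Fix such a face. Write the solution of (A.1) as $\nu=tv$ with $\|v\|=1$. Let $\lambda=q-A'\nu$, which lies in the $r$-dimensional space $F^\perp$ orthogonal to the directions along $F$. With $G=O_v'A$,
$$A=\frac{v(q-\lambda)'}t+O_vG,\qquad dA=|\det H|\,t^{-r-2}\,dt\,dv\,d\lambda\,dG. \tag{A.2}$$

To verify the Jacobian, take the first column of $T_F$ along the projection of $q$. The columns $c_1,\dots,c_k$ of $AT_F$ then obey $v'c_1=\|T_F'q\|/t$ and $c_2,\dots,c_k\in v^\perp$. The linear Blaschke–Petkantschin formula (Schneider and Weil (2008), Theorem 7.2.1) reads
$$dc_2\cdots dc_k=\tfrac12\,|\det(O_v'c_2,\dots,O_v'c_k)|\;dv\prod_{j\ge2}d(O_v'c_j).$$
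The condition $v'c_1>0$ selects the sign of $v$ and removes the factor $1/2$. The coordinate $v'c_1$ contributes $\|T_F'q\|t^{-2}dt$. The $r$ columns of $A$ along $F^\perp$ contribute $t^{-r}d\lambda$. All other coordinates are entries of $G$. Since $|\det H|=\|T_F'q\|\,|\det(O_v'c_2,\dots,O_v'c_k)|$, (A.2) follows.

**Step 3 (The density).** Write $\beta_0=y_0-w$, with $y_0$ in the affine hull of $F$ and $w\in F^\perp$. Let $K\subset F^\perp$ be the cone dual to $N_F$. Its faces correspond to the faces of $\mathcal B$ containing $F$, so $\operatorname{fl}(K)=\operatorname{fl}(F)$. If $\beta_0\in\mathcal B$, then $w\in K$. The solution of $Ay=A\beta_0$ in the affine hull of $F$ is
$$y=y_0+T_FH^{-1}\begin{pmatrix}\lambda'w-q'w\\-Gw\end{pmatrix}.$$
Extend $f$ by zero outside $\mathcal B$. Steps 1 and 2 give
$$j_h(t)=t^{-r-2}\sum_F\iiint|\det H|\int_{K^*\times K}1\{y\in F\}\,h(A,y,v)f(A,y_0-w)\,d\lambda\,dw\;dy_0\,dG\,dv. \tag{A.3}$$
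Where the integrand is nonzero, $G$, $y_0$ and $w$ are bounded, $\|\lambda\|\le t+\|q\|$, and $\lambda'w=q'(y-\beta_0)\le\omega$. The inner integral thus runs over a set $\Lambda_t$, and Lemma A.1 gives the upper bound. For $r=0$ there is no inner integral, and the same conclusions hold directly.

**Step 4 (The limit).** Fix $(v,G,y_0)$ with $H$ invertible and $y_0$ outside the relative boundary of $F$. As $(1/t,\lambda/t,w,\lambda'w)\to(0,0,0,\xi)$, we have $A\to O_vG$ and $y\to y_0+\xi u$.

If $y_0\notin F$, the integrand vanishes for small $w$. Otherwise $y_0-w\in\mathcal B$ for all small $w\in K$. The integrand then converges to that of (3.1), except at the one $\xi>0$ where $y_0+\xi u$ meets the relative boundary of $F$. Apply Lemma A.1 and the portmanteau theorem to the inner integral, and dominated convergence to the outer ones. □

*Proof of Theorem 3.1.* Integrate $j_1$ over $(t,\infty)$. It remains to check that $\kappa(1)>0$.

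Some edge of $\mathcal B$ is not orthogonal to $q$, so the sum in (3.1) is nonempty. Take a unit vector $v^*$ with $v^{*\prime}A^*=0$. For $v$ near $v^*$ and $G$ near $O_v'A^*$, the matrix $O_vG$ is near $A^*$. Thus $f(O_vG,\cdot)>0$ on a set of $(v,G)$ of positive measure, and $\det H\ne0$ for almost every $G$. It follows that $\kappa(h)>0$ whenever $h>0$.

Finally, $\operatorname{Var}(g(W,\eta_0)\mid X)$ lies between $c\|\nu_0(X)\|^2$ and $C\|\nu_0(X)\|^2$. This gives the claim about $V_\psi$. □

The remaining proofs use the distance to infeasibility
$$\Delta(z)=\min_{\|v\|=1}\max_{\beta\in\mathcal B}v'(A\beta-b).$$
It is $L$-Lipschitz. If $\Delta(z)\ge s\ge0$, then $A\mathcal B$ contains the ball of radius $s$ around $b$. To a saddle point associate the *slope* $\Gamma=(-\nu\beta',\nu)\in\mathbb R^n$. It obeys
$$\|\Gamma\|\le L\|\nu\|,\qquad \nu'(\mathbf S-\mathbf A\beta)=\Gamma\cdot(\mathbf Z-z).$$

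**Lemma A.3 (Value function).** *On $\{\Delta>0\}$, every saddle point has $\|\nu\|\le\omega/\Delta$, and $\phi$ is locally Lipschitz. Where $\phi$ is differentiable, every saddle point has $\Gamma=\nabla\phi$.*

*Proof.* By (2.1), $\phi(z)\ge\min_{\mathcal B}q'\beta+\|\nu\|\Delta(z)$, which gives the bound. Let $(\beta,\nu)$ be a saddle point of $z$, and let $\nu_e$ be a shadow price of $z+e$, where $e=(e_A,e_b)$. Evaluating the Lagrangian of $z+e$ at $\beta$ gives
$$\phi(z+e)\ge\phi(z)+\nu_e'(e_b-e_A\beta). \tag{A.4}$$
Exchanging $z$ and $z+e$ proves the Lipschitz property.

Now let $\phi$ be differentiable at $z$. Since $\phi(A,b+e_b)\le\phi(z)+\nu'e_b$, the shadow price is unique and equals $\nabla_b\phi$. As $e\to0$, the $\nu_e$ are bounded and their limit points are shadow prices of $z$. Hence $\nu_e\to\nu$. By (A.4), $\nabla\phi\cdot e\ge\Gamma\cdot e$ for every $e$, so $\nabla\phi=\Gamma$. □

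**Lemma A.4 (Near infeasibility).** *For fixed $a$ and all $s>0$,*
$$\operatorname{vol}\{(A,\beta):\|A\|\le a,\ \beta\in\mathcal B,\ \Delta(A,A\beta)\le s\}\le C\pi(s).$$
*Under Assumption 3.1, therefore, $\Pr(\Delta(z_0(X))\le s)\le C\pi(s)$.*

*Proof.* It suffices to take $s\le1$. Take an $s$-net of the unit sphere with at most $Cs^{-(k-1)}$ points. If $\Delta(A,A\beta)\le s$, some net point $v$ obeys $\max_{y\in\mathcal B}v'A(y-\beta)\le Cs$. Fix $v$ and put $\alpha=A'v$.

Triangulate $\mathcal B$ and let $\beta$ lie in a simplex with vertices $y_0,\dots,y_p$, where $y_0$ maximizes $\alpha'y$ among them. There are finitely many choices of simplex and of $y_0$. Write
$$\beta=y_0+\sum_{j=1}^p\theta_j(y_j-y_0),\qquad \alpha_j=\alpha'(y_0-y_j).$$
These are affine coordinates for $(\beta,\alpha)$. They are nonnegative and bounded, and $\sum_j\alpha_j\theta_j\le Cs$. Each pair $(\alpha_j,\theta_j)$ lies in a set of area at most $Cs\log(2+1/s)$. The remaining coordinates $O_v'A$ are bounded. Multiplying over $j$ and summing over the net gives $Cs^{p-k+1}\log^p(2+1/s)$. □

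Let $R^M_\rho(z)$ be the diameter of the set of trimmed slopes $\Gamma1\{\|\nu\|\le M\}$, taken over all saddle points of all programs in the closed ball $B(z,\rho)$. If $\Delta(z)>2L\rho$, then $\Delta>\Delta(z)/2$ on this ball. For $z_1,z_2$ in the ball and any slope $\Gamma_1$ of $z_1$, Lemma A.3 then gives
$$|\phi(z_2)-\phi(z_1)|\le C\rho/\Delta(z),\qquad|\phi(z_2)-\phi(z_1)-\Gamma_1\cdot(z_2-z_1)|\le2\rho R_\rho^\infty(z). \tag{A.5}$$

**Lemma A.5 (Oscillation of slopes).** *Let Assumption 3.1 hold, let $s\ge2L\rho$, and put $\mathcal S_s=\{z:\|z\|\le1,\ s<\Delta(z)\le2s\}$. For all sufficiently large $M\le\infty$,*
$$\mathbb E\big[R_\rho^M(z_0(X));\ z_0(X)\in\mathcal S_s\big]\le C\min(M,1/s)\,\frac\rho s\,\pi(s).$$

*Proof.* We may assume $s\le L$, since otherwise $\mathcal S_s$ is empty.

**Step 1.** The density of $z_0(X)$ is at most $\bar f\varpi$, where
$$\varpi(A,b)=\operatorname{vol}_r\{\beta\in\mathcal B:A\beta=b\}\big/\sqrt{\det AA'}.$$
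Let $z=(A,b)\in\mathcal S_s$ and $\|\tilde b-b\|\le s/2$. Then $2\tilde b-b=Ay$ for some $y\in\mathcal B$. Taking midpoints with $y$ maps the solutions for $b$ into those for $\tilde b$, so $\varpi(A,\tilde b)\ge2^{-r}\varpi(z)$. Integrating over $\tilde b$ gives
$$\operatorname{vol}\{\beta\in\mathcal B:\|A\beta-b\|\le s\}\ge cs^k\varpi(z).$$
Letting the matrix vary over a ball of radius $s$ gives
$$\varpi(z)\le Cs^{-n}\operatorname{vol}\{(\tilde A,\beta):\beta\in\mathcal B,\ \|(\tilde A,\tilde A\beta)-z\|\le(L+1)s\}. \tag{A.6}$$

**Step 2.** Let $\Pi$ be a nonzero polynomial on $\mathbb R^n$, and let $\mathcal T$ be the $\rho$-neighborhood of its zero set. By Wongkew (1993), $\mathcal T$ meets any ball of radius $\tilde s\ge\rho$ in volume at most $C\rho\tilde s^{\,n-1}$, where $C$ depends only on $n$ and $\deg\Pi$.

Integrate (A.6) over $z\in\mathcal S_s\cap\mathcal T$ and exchange the integrals. Each $(\tilde A,\beta)$ contributes at most $C\rho/s$. It contributes nothing unless $\|\tilde A\|\le C$ and $\Delta(\tilde A,\tilde A\beta)\le Cs$. Lemma A.4 gives
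$$\Pr(z_0(X)\in\mathcal S_s\cap\mathcal T)\le C(\rho/s)\pi(s). \tag{A.7}$$

**Step 3.** The function $\phi$ is semi-algebraic. I use two standard facts (Bochnak et al. (1998)).

- There is a nonzero polynomial $\Pi_0$ such that $\phi$ is $C^1$ on $\{\Delta>0,\ \Pi_0\ne0\}$, with semi-algebraic derivatives.
- The graph of a semi-algebraic function lies in the zero set of a nonzero polynomial.

Choose nonzero polynomials with $\Pi_j(z,\partial_j\phi(z))=0$ for $j\le n$, and $\Pi_*(z,\|\nabla_b\phi(z)\|)=0$. Each remains a nonzero polynomial in $z$ for all but finitely many values of its last argument.

For $z\in\mathcal S_s$, the trimmed slopes on $B(z,\rho)$ are bounded by $\bar\Gamma=C\min(M,1/s)$. By (A.7), the $z$ whose ball meets the zero set of $\Pi_0\Pi_*(\cdot,M)$ contribute at most $C\bar\Gamma(\rho/s)\pi(s)$.

On any other ball, $\phi$ is $C^1$ and either all slopes or no slopes are trimmed. In the first case $R^M_\rho(z)=0$. In the second, the intermediate value theorem gives
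$$R_\rho^M(z)\le\sum_{j=1}^n\int_{-\bar\Gamma}^{\bar\Gamma}1\{B(z,\rho)\text{ meets }\{\Pi_j(\cdot,a)=0\}\}\,da.$$
Take expectations and apply (A.7) for each $a$. □

*Proof of Theorem 3.2.* For later use, let the data follow $Q=Q_N\in\mathcal N(\rho_N)$, with Assumption 3.2 holding for $z_Q$. The theorem is the case $Q=P$. Write $\rho=2\rho_N$, $M=M_N$ and $\Delta=\Delta(z_0(X))$. In both parts, $M\to\infty$, $M\rho\to0$ and $M=o(\sqrt N)$.

**Step 1 (Decomposition).** Condition on a training sample for which the first-stage bound holds. Then $\widehat z(X)$ and $z_Q(X)$ lie in $B(z_0(X),\rho)$. Let $\Gamma_0^M$ be the trimmed slope of $z_0(X)$, and let $\widehat\Gamma=(-\widehat\nu\widehat\beta',\widehat\nu)$. Define
$$g^*=\phi(z_Q)+\Gamma_0^M\cdot(\mathbf Z-z_Q).$$
Its mean is $\psi(Q)$. For $Q=P$, it is the trimmed oracle moment. We have
$$g(W,\widehat\eta)-g^*=\delta(X)+(\widehat\Gamma-\Gamma_0^M)\cdot(\mathbf Z-z_Q),\qquad\delta=q'\widehat\beta+\widehat\Gamma\cdot(z_Q-\widehat z)-\phi(z_Q).$$
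The second term has mean zero, and $|\delta|\le\omega+2LM\rho\le C$.

If $\Delta>2L\rho$, the estimated program is feasible, and trimming can occur only if $\Delta\le2\omega/M$. Thus (A.5) gives
$$|\delta|\le C1\{\Delta\le2L\rho\}+C\rho\big(R_\rho^\infty+\Delta^{-1}1\{\Delta\le2\omega/M\}\big)1\{\Delta>2L\rho\}, \tag{A.8}$$
and, by the definition of $R^M_\rho$,
$$\|\widehat\Gamma-\Gamma_0^M\|\le CM1\{\Delta\le2L\rho\}+R_\rho^M1\{\Delta>2L\rho\}. \tag{A.9}$$

**Step 2 (Summing over scales).** Let $s$ range over the values $2^jL\rho\le L$, $j\ge1$. There are $O(\log N)$ of them. Lemmas A.4 and A.5 give
$$\mathbb E|\delta|\le C\Big(\pi(\rho)+\rho^2\sum_s\frac{\pi(s)}{s^2}+\rho\sum_{s\le2\omega/M}\frac{\pi(s)}s\Big),$$
$$\mathbb E\|\widehat\Gamma-\Gamma_0^M\|^2\le C\Big(M^2\pi(\rho)+\rho\sum_s\min(M,1/s)^2\frac{\pi(s)}s\Big).$$
For $r\ge2$, these are at most
$$C(\rho^2+\rho/M)\quad\text{and}\quad C(M^2\rho^2+\rho\log^{p+1}N).$$
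For $r=1$, they are at most
$$C(\rho^2\log^{p+1}N+\rho M^{-1}\log^pN)\quad\text{and}\quad CM\rho\log^pN.$$
In both cases the first bound is $o(N^{-1/2})$ and the second is $o(1)$. Hence $g(W,\widehat\eta)-g^*$ has mean $o(N^{-1/2})$ and second moment $o(1)$. The Chebyshev and Markov inequalities, applied in each fold, give
$$\widehat\psi=\frac1N\sum_ig_i^*+o_P(N^{-1/2}),\qquad\frac1N\sum_i\big(g(W_i,\widehat\eta)-g_i^*\big)^2=o_P(1). \tag{A.10}$$

**Step 3 (Normality).** The variance $V_N$ of $g^*$ is bounded away from zero, and $|g^*|\le CM=o(\sqrt N)$. Lindeberg's condition therefore holds. Also,
$$\frac{\mathbb E(g^*-\psi(Q))^4}{NV_N^2}\le\frac{CM^2}{NV_N}\to0.$$
With (A.10), this gives $\widehat V/V_N\to1$ in probability, and the studentized limit follows.

For $r\ge2$, Lemmas A.3 and A.4 give $\mathbb E\|\nu_0\|^2\le\omega^2\mathbb E\Delta^{-2}<\infty$. Under $P$, the difference $g^*-g(W,\eta_0)$ then has mean zero and vanishing variance. This proves (3.3).

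For $r\ge4$, the probability that any observation is trimmed is at most $CN\pi(N^{-1/4})+o(1)\to0$. □

*Proof of Theorem 3.3.* **Step 1 (Truncated variance).** Let $\Gamma_0$ be the slope of $z_0(X)$. By Lemma A.2,
$$V(M):=\mathbb E\big[(\Gamma_0\cdot(\mathbf Z-z_0))^2;\ \|\nu_0\|\le M\big]=\int_0^Mt^2j_{h_\Sigma}(t)\,dt\sim\sigma^2\log^2M. \tag{A.11}$$

**Step 2 (Part (a)).** Take $M=\sqrt N\log^{3/4}N$. By Theorem 3.1, $N\Pr(\|\nu_0\|>M)=O(\log^{-1/2}N)$. Hence trimming at $M$ leaves the oracle average unchanged with probability approaching one. The trimmed summands have mean $\psi_0$ and variance $\sim(\sigma^2/4)\log^2N$. They are bounded by $CM=o(\sqrt N\log N)$, so Lindeberg's theorem applies.

**Step 3 (Part (b)).** The stated $M_N$ obeys (3.4). Conditional variances given $X$ under $Q$ are within a factor $1\pm\rho_N$ of those under $P$. Therefore
$$V_N=(1+o(1))V(M_N)+O(1)\sim N\tau_N^2.$$
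Now apply (A.10) and Step 3 of the preceding proof.

**Step 4 (Part (c)).** Put $m_N=\sqrt N\rho_N$ and
$$\chi_N=\Gamma_0\cdot(\mathbf Z-z_0)\,1\{\|\nu_0\|\le m_N,\ \Delta>2L\rho_N\},\qquad v_N=\mathbb E\chi_N^2.$$
By (A.11) and Lemma A.4, $v_N=V(m_N)+O(m_N^2\pi(\rho_N))\sim N\tau_N^2$. For fixed $\theta\in\mathbb R$, define
$$dQ_{N,\theta}=\big(1+\theta\chi_N/\sqrt{Nv_N}\big)\,dP.$$
The perturbation is uniformly $o(\rho_N)$ and has mean zero given $X$. It vanishes where $\Delta\le2L\rho_N$, so feasibility is preserved. Thus $Q_{N,\theta}\in\mathcal N(\rho_N)$ for large $N$. By (A.5) and Lemma A.5,
$$\psi(Q_{N,\theta})-\psi_0=\theta\sqrt{v_N/N}+O(\rho_N^2\log^{p+1}N)=(\theta+o(1))\tau_N.$$
Since the perturbation is uniformly small, the log-likelihood ratio of the sample is $\theta\zeta_N-\theta^2/2+o_P(1)$, where
$$\zeta_N=\sum_i\chi_N(W_i)\big/\sqrt{Nv_N}\Rightarrow N(0,1).$$

Under these two expansions, the local asymptotic minimax theorem (van der Vaart and Wellner (1996), Theorem 3.11.5) states that
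$$\sup_{\Theta\text{ finite}}\liminf_N\max_{\theta\in\Theta}\mathbb E_{Q_{N,\theta}}\ell\Big(\frac{\widetilde\psi-\psi(Q_{N,\theta})}{\tau_N}\Big)\ge\int\ell\,d\Phi$$
for every loss $\ell\ge0$ with closed, convex, symmetric sublevel sets. Take $\ell(t)=1\{|t|>a\}$. □

*Proof of Theorem 3.4.* **Step 1 (Two perturbations).** Here $F=\mathcal B$, $\lambda=0$ and $\beta_0=A(X)^{-1}b_0(X)$. Formula (A.2) becomes
$$A=vq'/t+O_vG,\qquad dA=|\det H|\,t^{-2}\,dt\,dv\,dG.$$
As in the proof of Theorem 3.1, choose a set $\mathcal U$ of $(v,G)$ of positive measure on which $O_vG$ is close to $A^*$, $|\det H|\ge c$ and $\|u\|\le C$. Choose a ball $\mathcal B_1$ and $\zeta>0$ such that $\beta\pm2\zeta u\in\mathcal B$ for $\beta\in\mathcal B_1$ and $(v,G)\in\mathcal U$. For a large constant $C_1$, the event
$$\mathcal E=\{(v,G)\in\mathcal U,\ t\ge C_1/\rho,\ \beta_0\in\mathcal B_1\}$$
has probability at least $c\rho$ when $\rho$ is small. Define
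$$e(X)=1_{\mathcal E}\,t^{-1}\big(vq'/2,\ v(q'\beta_0/2-\zeta)\big)\in\mathbb R^n.$$
Recall that $q'u=1$ and $Gu=0$. On $\mathcal E$, the program $z_0+e$ has the unique feasible point $\beta_0-(2\zeta/3)u$, and $z_0-e$ has the unique feasible point $\beta_0+2\zeta u$. The average of their values exceeds $\phi(z_0)$ by $2\zeta/3$.

**Step 2 (A mixture).** Since $A(X)$ has a density, the covariate space splits into $J$ cells of equal probability. Let $j(X)$ be the cell of $X$. For $\theta\in\{\pm1\}^J$, define
$$dQ_\theta=\big(1+\theta_{j(X)}\,e(X)'\Sigma(X)^{-1}(\mathbf Z-z_0(X))\big)\,dP.$$
Then $z_{Q_\theta}=z_0+\theta_{j(X)}e$, and $Q_\theta\in\mathcal N(\rho)$ if $C_1$ is large.

Draw $\theta$ uniformly. The difference $\psi(Q_\theta)-\psi_0$ has mean $\mu=(2\zeta/3)\Pr(\mathcal E)\ge c\rho$ and variance at most $C/J$. The averaged likelihood ratio of the sample equals one whenever the $X_i$ fall in distinct cells. Thus the mixture is within $N^2/J$ of $P^N$ in total variation.

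No number is closer than $\mu/4$ to two targets that differ by at least $\mu/2$. Hence the probabilities of an error of at least $\mu/4$ under $P$ and under the mixture sum to at least
$$1-N^2/J-C/(J\mu^2).$$
Let $J\to\infty$.

**Step 3 (Remaining claims).** Each perturbation fixes $(v,G)$, translates $\beta_0$, and multiplies $1/t$ by $3/2$ or $1/2$. It multiplies Lebesgue measure by the same factor. The density in Assumption 3.1 under $Q_\theta$ is therefore at most $(1+2/3+2)\bar f\le4\bar f$.

For the upper bound, (A.5) and Lemma A.4 give, with dyadic $s$ as before,
$$\mathbb E|q'\widehat\beta(X)-\phi(z_0(X))|\le C\Big(\pi(\rho_N)+\rho_N\sum_s\frac{\pi(s)}s\Big)\le C\rho_N\log^{p+1}N.$$
The sampling error is $O_P(N^{-1/2})$. □

*Proof of Corollary 4.1.* Draw $(U,y)$ uniformly and independently of $X$. Assumption 3.1 then holds for the covariate $(X,U,y)$. Lemmas A.4 and A.5 give $\Pi_0(z_0)\ne0$ a.s. and
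$$\mathbb E\Delta^{-2}<\infty,\qquad\mathbb E\sum_{j\ge1}j^{-2}2^jR^\infty_{2^{-j}}1\{\Delta>2L2^{-j}\}<\infty.$$
By Fubini's theorem, all three statements hold given almost every $(U,y)$. Fix such a pair and round $\rho_N$ up to a power of $1/2$.

By (A.8), $\mathbb E|\delta|\le C(\rho^2\log^2N+\rho/M)=o(N^{-1/2})$. The first term of (A.9) has second moment $O(M^2\rho^2)=o(1)$. The second term is bounded by $C/\Delta$ and tends to zero a.s., so it vanishes in mean square. Thus (A.10) holds, and (3.3) follows as before. □

*Proof of Corollary 4.2.* Define $\Delta$ with $\mathcal B_0$ in place of $\mathcal B$. It remains $L$-Lipschitz and can only decrease, so Lemma A.3 and (A.5) hold. In Lemma A.4, triangulate $\mathcal B_0$ and project $A'v$ on the directions along $\mathcal B_0$. This gives the bound with $r=p_0-k$. In Lemma A.5, let $\varpi(A,\cdot)$ be the density of the image under $A$ of volume on $\mathcal B_0$. The midpoint argument is unchanged. The proof of Theorem 3.2 uses Assumption 3.1 only through these lemmas. □
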